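\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\corl}{\textsc{Co-RL}}

\title{Adding the Accuracies: A Short Proof of the Co-RL Basin Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two language models can be trained without labels by rewarding each for matching the other's majority vote. For a binary model of this procedure, Yang et al.\ (2026) proved that both agents converge to the correct answer exactly when their initial accuracies sum to more than one. Their proof constructs a conserved integral and follows each trajectory through the quadrants of the state space. We give a simpler proof of the full theorem by adding the two differential equations. A pointwise inequality shows that the sum of the accuracies increases whenever it lies strictly between one and two. Since two minus this sum is the distance to the correct consensus, convergence and asymptotic stability follow together. The proof is self-contained and needs no conserved quantity, change of coordinates or analysis of threshold crossings.
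\end{abstract}

\section{Introduction}

Majority voting lets a language model produce its own training labels \citep{zuo2025}, but a model that favors a wrong answer then learns to favor it more. \corl{} \citep{yang2026} takes the vote from a second model instead. Its main theoretical result, Theorem~1 of that paper, concerns two agents that answer a fixed prompt correctly with probabilities $p_A$ and $p_B$. Trained separately, both succeed only if each starts above $1/2$. Trained on each other's votes, both succeed as soon as $p_A+p_B>1$.

The difficulty arises when the agents start on opposite sides of $1/2$. The weaker agent improves while the stronger one deteriorates. \citet{yang2026} treat this as a race to the threshold and determine the winner with a conserved integral. The resulting criterion, however, is linear. \emph{Can the proof work directly with the sum that appears in the statement?}

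We show that it can. When $p_A+p_B>1$, the weaker agent gains more than the stronger one loses. One inequality expresses this throughout the basin, whether or not the agents agree. It also yields slightly more than the original statement: the distance to the limiting consensus decreases from the start of training.

\section{Related Work}

\textbf{Majority-vote RL.}
TTRL \citep{zuo2025} trains on majority-vote rewards with GRPO \citep{shao2024}, and \citet{ding2026} studies such self-reinforcement across coupled prompts. \citet{bay2026} identify the size of a binary-reward GRPO update with the group standard deviation. The two-agent model and the theorem proved here are due to \citet{yang2026}, whose proof is the only earlier one we know. We replace its global convergence and stability arguments.

\textbf{Basins in coordination games.}
Replicator dynamics in two-action coordination games have the same separable form as the \corl{} equations. \citet{zhang2015} and \citet{panageas2016} describe their basins through conserved quantities, and the latter also bound basins by invariant polytopes. \citet{hirota2026} turns a conserved integral into a monotone certificate for larger games, then shows that each player passes a threshold in finite time. We use the symmetry between the two agents to dispense with both the integral and the passage argument.

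\textbf{Lyapunov functions and Bernstein polynomials.}
Both of our tools are classical. The first is Lyapunov's direct method \citep{khalil2002}; total probability mass serves as a Lyapunov function for replicator dynamics in, for example, \citet{biggar2025}. The second is that Bernstein polynomials preserve monotonicity and concavity \citep{popoviciu1935,lorentz1953}. Our contribution is the observation that this preservation makes the total error a strict Lyapunov function on the entire \corl{} basin. We prove the instances of both tools that we use.

\section{Preliminary}

\subsection{Training Dynamics}

We use the model of \citet{yang2026}. Fix an odd group size $K\ge3$ and a learning rate $\eta>0$. An agent of accuracy $p$ produces $C\sim\Bin(K,p)$ correct responses, and $\E_p$ denotes expectation under this law. The signed vote and the standard deviation of a group with $c$ correct responses are
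\[
v(c)=\sign(c-K/2),\qquad s(c)=\sqrt{c(K-c)}/K.
\]
Define the polynomials
\[
\phi(p)=\E_p[v(C)],\qquad
q(p)=\eta p(1-p)\,\E_p[s(C)],\qquad
G(p)=\E_p[v(C)s(C)],
\]
which are $\phi_K$, $q_K$ and $G_K^{\mathrm{self}}$ in their notation. The theorem compares the two-agent system
\begin{equation}\label{eq:co}
\dot p_A=q(p_A)\phi(p_B),\qquad \dot p_B=q(p_B)\phi(p_A)
\end{equation}
with two uncoupled copies of the self-rewarding equation
\begin{equation}\label{eq:self}
\dot p=\eta p(1-p)G(p).
\end{equation}
These equations are the hypotheses of the theorem. They describe the mean of an update that moves an agent's logit by $\eta s(C)$ in the direction of the supervising vote.

The function $q$ is positive on $(0,1)$ and vanishes at the endpoints. Replacing $C$ by $K-C$ preserves $s$ and negates $v$, so
\begin{equation}\label{eq:sym}
\E_{1-p}[s(C)]=\E_p[s(C)],\qquad q(1-p)=q(p),\qquad \phi(1-p)=-\phi(p).
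\end{equation}

\subsection{Solutions and Stability}

The vector fields are polynomial, so solutions are unique. A coordinate that equals $0$ or $1$ at some time is therefore constant. Hence the open and closed unit squares are invariant, and solutions in them exist for all time. Stability is understood relative to the state space $[0,1]^2$.

For a scalar polynomial equation $\dot p=f(p)$ we use the \emph{phase-line rule}: a solution starting between consecutive zeros of $f$ tends to the upper zero if $f>0$ there, and to the lower zero if $f<0$. Indeed, it cannot cross a zero, so it is monotone and bounded, and its limit must be a zero.

\section{Method}

\subsection{Tracking the Total Accuracy}

Let $S=p_A+p_B$. Adding the equations in \eqref{eq:co} gives
\[
\dot S=H(p_A,p_B),\qquad H(a,b)=q(a)\phi(b)+q(b)\phi(a).
\]
The proof rests on the rearrangement
\begin{equation}\label{eq:key}
H(a,b)=\bigl[q(a)-q(b)\bigr]\,\phi(b)+q(b)\,\bigl[\phi(a)+\phi(b)\bigr].
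\end{equation}
If $a\le b$ and $a+b>1$, then $a$ is at least as close to $1/2$ as $b$ is. The first bracket records that the weaker agent responds at least as fast to supervision. The second records that the two votes together favor the correct answer.

\subsection{Comparison with the Original Proof}

\textbf{Steps removed.}
\citet{yang2026} introduce $F(p)=\int_{1/2}^p\phi(u)/q(u)\,du$, show that $F(p_A)-F(p_B)$ is conserved, and establish the symmetry and piecewise monotonicity of $F$. They then decide which agent crosses $1/2$ first, prove convergence in the quadrant that is entered, and treat the stability of the corners. The sign of \eqref{eq:key} and one compactness argument replace all of these steps. The only additional fact we need is that $q$ does not decrease as its argument moves toward $1/2$. It comes from the same differentiation formula that gives $\phi'>0$, and both proofs use the monotonicity of $\phi$.

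\textbf{Steps retained.}
The symmetries \eqref{eq:sym}, the invariance of the dividing line, the Jacobian at the center and the pairing of binomial terms for self-rewarding are already short. We take these from \citet{yang2026} and prove them again for completeness.

\section{Theoretical Analysis}

We first record the shapes of the functions in \eqref{eq:co} and the behavior of \eqref{eq:self}. All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}[Shape of the vote and the response]\label{prop:shape}
We have $\phi'>0$ on $(0,1)$. If $a,b\in[0,1]$ and $1-b\le a\le b$, then $q(a)\ge q(b)$.
\end{proposition}

\begin{proposition}[Self-rewarding; {\citealp[Proposition~2]{yang2026}}]\label{prop:self}
A solution of \eqref{eq:self} in $(0,1)$ tends to $1$ if $p(0)>1/2$, tends to $0$ if $p(0)<1/2$, and is constant if $p(0)=1/2$.
\end{proposition}

\begin{theorem}[Basins of \corl; {\citealp[Theorem~1]{yang2026}}]\label{thm:main}
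For every odd $K\ge3$ and every $\eta>0$, system \eqref{eq:co} has asymptotically stable equilibria at $(1,1)$ and $(0,0)$ and a saddle at $(1/2,1/2)$. Every solution starting in $(0,1)^2$ satisfies
\[
\lim_{t\to\infty}(p_A(t),p_B(t))=
\begin{cases}
(1,1)&\text{if }p_A(0)+p_B(0)>1,\\
(1/2,1/2)&\text{if }p_A(0)+p_B(0)=1,\\
(0,0)&\text{if }p_A(0)+p_B(0)<1.
\end{cases}
\]
Thus, within $(0,1)^2$, the line $p_A+p_B=1$ is the stable manifold of the saddle and the separatrix between the two basins. The interior basins of $(1,1)$ under self-rewarding and under \eqref{eq:co} are
\[
\mathcal B^+_{\mathrm{self}}=\{p_A>1/2,\ p_B>1/2\}
\ \subsetneq\
\{p_A+p_B>1\}=\mathcal B^+_{\mathrm{Co\text{-}RL}}.
\]
\end{theorem}

\begin{quote}
\textbf{Takeaway: the pair improves even while one agent gets worse.}
Starting from $(0.4,0.8)$, agent $B$ initially loses accuracy. The proof shows that the average accuracy nevertheless increases at every instant, and that the same holds from every interior point of the correct basin.
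\end{quote}

\section{Conclusion}

The global part of the \corl{} basin theorem follows from the sign of $\dot p_A+\dot p_B$. The argument uses the theorem's assumption that the agents share a learning rate and a group size. With unequal rates the line $p_A+p_B=1$ is no longer invariant, whereas a weighted form of the conserved integral of \citet{yang2026} remains available. For the symmetric theorem, the sum is enough.

\begin{thebibliography}{99}

\bibitem[Bay and Yearick(2026)]{bay2026}
Y.~Y. Bay and K.~A. Yearick.
GRPO, Dr.\ GRPO, and DAPO are three operations on one number: The group-standard-deviation identity.
arXiv:2607.00152, 2026.

\bibitem[Biggar and Papadimitriou(2025)]{biggar2025}
O.~Biggar and C.~Papadimitriou.
Sink equilibria and the attractors of learning in games.
arXiv:2502.07975, 2025.

\bibitem[Ding(2026)]{ding2026}
P.~Ding.
Collective dynamics of self-reinforcement: How cross-task coupling drives policy collapse in unsupervised RLVR.
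arXiv:2610.37553, 2026.

\bibitem[Hirota(2026)]{hirota2026}
D.~Hirota.
Payoff-based certificates for convergence to pure Nash equilibria under replicator dynamics.
arXiv:2611.20407, 2026.

\bibitem[Khalil(2002)]{khalil2002}
H.~K. Khalil.
\emph{Nonlinear Systems}, 3rd edition. Prentice Hall, 2002.

\bibitem[Lorentz(1953)]{lorentz1953}
G.~G. Lorentz.
\emph{Bernstein Polynomials}. University of Toronto Press, 1953.

\bibitem[Panageas and Piliouras(2016)]{panageas2016}
I.~Panageas and G.~Piliouras.
Average case performance of replicator dynamics in potential games via computing regions of attraction.
In \emph{ACM Conference on Economics and Computation}, 2016. arXiv:1403.3885.

\bibitem[Popoviciu(1935)]{popoviciu1935}
T.~Popoviciu.
Sur l'approximation des fonctions convexes d'ordre sup\'erieur.
\emph{Mathematica (Cluj)}, 10:49--54, 1935.

\bibitem[Shao et~al.(2024)]{shao2024}
Z.~Shao et~al.
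DeepSeekMath: Pushing the limits of mathematical reasoning in open language models.
arXiv:2402.03300, 2024.

\bibitem[Yang et~al.(2026)]{yang2026}
Y.~Yang, Y.~Bian, Y.~Tian, D.~Fu, T.~Huang, Y.~Shi, Z.~Xiao, N.~Vasconcelos and Y.~Li.
Co-RL: Unsupervised reasoning emerges from diverse cohort in multi-agent RL.
arXiv:2608.17253, 2026.

\bibitem[Zhang and Hofbauer(2015)]{zhang2015}
B.~Zhang and J.~Hofbauer.
Equilibrium selection via replicator dynamics in $2\times2$ coordination games.
\emph{International Journal of Game Theory}, 44:433--448, 2015.

\bibitem[Zuo et~al.(2025)]{zuo2025}
Y.~Zuo et~al.
TTRL: Test-time reinforcement learning.
arXiv:2504.16084, 2025.

\end{thebibliography}

\appendix

\section{Complete Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:shape}}

Write $\Delta w(c)=w(c+1)-w(c)$. Termwise differentiation, using $c\binom nc=n\binom{n-1}{c-1}$ and $(n-c)\binom nc=n\binom{n-1}{c}$, gives
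\begin{equation}\label{eq:diff}
\frac{d}{dp}\,\E_{C\sim\Bin(n,p)}[w(C)]=n\,\E_{C\sim\Bin(n-1,p)}[\Delta w(C)].
\end{equation}
Since $\Delta v$ equals $2$ at $(K-1)/2$ and vanishes elsewhere, $\phi'>0$ on $(0,1)$.

The graph of $\sqrt{c(K-c)}$ over $[0,K]$ is an upper semicircle, so $\Delta^2s\le0$. Applying \eqref{eq:diff} twice shows that $\E_p[s(C)]$ is concave in $p$. The two factors $\eta p(1-p)$ and $\E_p[s(C)]$ of $q$ are thus nonnegative and concave, and each takes equal values at $1-b$ and $b$. Each is therefore at least as large at $a\in[1-b,b]$ as at $b$. Multiplying gives $q(a)\ge q(b)$. \qed

\subsection{Proof of Proposition~\ref{prop:self}}

Combining the terms $c$ and $K-c$ gives
\[
G(p)=\sum_{K/2<c<K}\binom Kc s(c)\,[p(1-p)]^{K-c}\bigl[p^{2c-K}-(1-p)^{2c-K}\bigr].
\]
The sum is nonempty because $K\ge3$, and on $(0,1)$ every term has the sign of $p-1/2$. So $1/2$ is an equilibrium, and the phase-line rule gives the two limits. \qed

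\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{The sum increases.}
We claim that
\begin{equation}\label{eq:pos}
H(a,b)>0\qquad\text{for all }(a,b)\in[0,1]^2\text{ with }1<a+b<2.
\end{equation}
As $H$ is symmetric, assume $a\le b$. Then $1-b<a\le b$, $b>1/2$ and $0<a<1$. By Proposition~\ref{prop:shape} and \eqref{eq:sym},
\[
\phi(b)>\phi(1/2)=0,\qquad \phi(a)+\phi(b)=\phi(a)-\phi(1-b)>0.
\]
In \eqref{eq:key} these two positive numbers have coefficients $q(a)-q(b)$ and $q(b)$. The coefficients are nonnegative by Proposition~\ref{prop:shape} and sum to $q(a)>0$. This proves \eqref{eq:pos}.

\medskip\noindent
\textbf{Convergence and stability.}
Take a solution in $[0,1]^2$ with $S(0)>1$. By \eqref{eq:pos} and $H(1,1)=0$, we have $\dot S\ge0$ whenever $S>1$. Hence $S$ is nondecreasing for all $t\ge0$ and has a limit $L\le2$. If $L<2$, the solution stays in the compact set
\[
\{(a,b)\in[0,1]^2:\ S(0)\le a+b\le L\},
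\]
on which $H$ has a positive minimum by \eqref{eq:pos}. This would force $S\to\infty$, so $L=2$.

Now $2-S$ is the $\ell^1$ distance to $(1,1)$. We have shown that, if initially less than $1$, this distance never increases and tends to zero. This proves both the first limit in the theorem and the asymptotic stability of $(1,1)$. By \eqref{eq:sym}, the map $(p_A,p_B)\mapsto(1-p_A,1-p_B)$ sends solutions to solutions, which gives the corresponding statements for $S(0)<1$ and $(0,0)$.

\medskip\noindent
\textbf{The dividing line.}
Let an interior solution have $S(0)=1$, and let $p$ solve $\dot p=-q(p)\phi(p)$ with $p(0)=p_A(0)$. By \eqref{eq:sym}, the pair $(p,1-p)$ solves \eqref{eq:co}, so it is the given solution. On $(0,1)$ the function $-q\phi$ has the sign of $1/2-p$, and the phase-line rule gives $p\to1/2$. The interior points attracted to $(1/2,1/2)$ are therefore exactly those with $S=1$. The Jacobian of \eqref{eq:co} at $(1/2,1/2)$ is
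\[
\begin{pmatrix}0&\lambda\\ \lambda&0\end{pmatrix},
\qquad \lambda=q(1/2)\phi'(1/2)>0.
\]
Its eigenvalues are $\pm\lambda$, so this equilibrium is a saddle.

\medskip\noindent
\textbf{Comparison of the basins.}
The three limits identify $\mathcal B^+_{\mathrm{Co\text{-}RL}}$, and Proposition~\ref{prop:self} identifies $\mathcal B^+_{\mathrm{self}}$. Two numbers above $1/2$ sum to more than $1$, and the point $(0.4,0.8)$ shows that the inclusion is strict. \qed

\end{document}
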